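# Amenable Functions: Intrinsic Criteria and the Spectral Transfer Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is amenable if it is locally the composition of a convex function with a smooth map, subject to a constraint qualification. We prove that a spectral function of a real symmetric matrix is amenable if and only if the underlying symmetric function is. The inner map loses no smoothness, in any of the usual classes from $C^1$ to analytic. We also characterize strong amenability in finite dimensions. A lower semicontinuous function is strongly amenable at a point exactly when it is primal-lower-nice there and its domain lies locally in a $C^2$ manifold whose tangent space is spanned by the tangent cone of the domain. Finally, for $0<\beta<\alpha<1$, every lower-$C^{1,\alpha}$ function is amenable with a $C^{1,\beta}$ inner map, and this fails for $\beta=\alpha$.

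*Keywords:* Spectral function, amenable function, convex composite function, primal-lower-nice function, prox-regularity

*Mathematics Subject Classification:* Primary 49J52, 15A18; Secondary 26B25, 90C26

## 1. Introduction

Let $\mathbf S^n$ be the space of real symmetric $n\times n$ matrices, and let $\lambda(X)\in\mathbb R^n$ list the eigenvalues of $X\in\mathbf S^n$ from largest to smallest. A function $f\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *symmetric* if permuting its arguments does not change its value. The associated *spectral function* is $F=f\circ\lambda$. Although $\lambda$ is nonsmooth, $F$ shares many properties with $f$. The following two instances of this *transfer principle* are our starting point. The first comes from [8], [11], and the second is due to Daniilidis, Lewis, Malick and Sendov [5].

**Theorem 1.1 (Convexity and prox-regularity preserved).** *Let $f$ be symmetric and lower semicontinuous. Convexity of $F$ is equivalent to convexity of $f$. Prox-regularity of $F$ at $\bar X$ is equivalent to prox-regularity of $f$ at $\lambda(\bar X)$.*

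Transfer results are also known for differentiability [2], [19] and for smooth manifolds and partial smoothness [4], [7]. Second-order properties of spectral functions are studied in [3], [9], [13].

Prox-regularity is an inequality. In applications it usually comes from something more useful: a representation of the function as a convex function of a smooth map. Such a representation supplies multipliers, exact chain rules and convex local models. We ask whether this structure itself passes from $f$ to $F$, and how its presence can be recognized.

By a *smoothness class* $\mathcal C$ we mean one of $C^k$, $C^{k,\alpha}$ (with $k\ge1$ and $0<\alpha\le1$), $C^\infty$, or the class of real analytic maps. All spaces are finite-dimensional and Euclidean.

**Definition 1.2 (Amenability).** A function $\varphi\colon E\to\mathbb R\cup\{+\infty\}$ is *$\mathcal C$-amenable* at $\bar x\in\operatorname{dom}\varphi$ if $\varphi=g\circ\Phi$ near $\bar x$, where $\Phi$ is a map of class $\mathcal C$ into some $\mathbb R^m$, the function $g$ is proper, lower semicontinuous and convex, and
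$$N_{\operatorname{dom}g}(\Phi(\bar x))\cap\ker\Phi'(\bar x)^*=\{0\}.\tag{1}$$
It is *$\mathcal C$-decomposable* at $\bar x$ if one can also arrange that $\Phi(\bar x)=0$ and $g-g(0)$ is sublinear.

The classes $C^1$ and $C^2$ give the *amenable* and *strongly amenable* functions of Poliquin and Rockafellar, see [15] and [17, Definition 10.23]. Strongly amenable functions are prox-regular [17, Proposition 13.32]. Decomposability is Shapiro's notion [18], here with (1) included.

**Theorem 1.3 (Amenability preserved).** *Let $f$ be symmetric and finite at $\lambda(\bar X)$, and let $\mathcal C$ be any smoothness class. Then $f\circ\lambda$ is $\mathcal C$-amenable at $\bar X$ if and only if $f$ is $\mathcal C$-amenable at $\lambda(\bar X)$. The same holds for $\mathcal C$-decomposability.*

The formula $F=g\circ(\Phi\circ\lambda)$ does not help, because its inner map is nonsmooth. Nor can Theorem 1.1 be applied to $g$, which need not be symmetric or even be defined on $\mathbb R^n$. We construct a new representation explicitly, using tensor products.

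For uniformly prox-regular functions, the transfer principle is derived in [5, Section 2.1] by writing the function as a convex function minus a quadratic. Our other two results show how far this passage from an inequality to a convex representation extends. They require no symmetry.

For $0<\alpha\le1$, we say that $\varphi$ satisfies $(\mathrm P_\alpha)$ at $\bar x$ if there is $c>0$ such that
$$\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle-c(1+\|v\|)\|y-x\|^{1+\alpha}\tag{2}$$
for all $x,y$ near $\bar x$ and all regular subgradients $v\in\hat\partial\varphi(x)$. Condition $(\mathrm P_1)$ is Poliquin's *primal-lower-nice* property [14]. We call a set $D$ *$\mathcal C$-thick* at $\bar x\in D$ if, near $\bar x$, it lies in a submanifold $M$ of class $\mathcal C$ whose tangent space at $\bar x$ is spanned by the tangent cone to $D$ at $\bar x$. This holds automatically at interior points of $D$.

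**Theorem 1.4 (Strong amenability is intrinsic).** *Let $\varphi$ be finite at $\bar x$ and lower semicontinuous near $\bar x$. Let $\mathcal C$ be a smoothness class contained in $C^{1,1}$. Then $\varphi$ is $\mathcal C$-amenable at $\bar x$ if and only if it satisfies $(\mathrm P_1)$ at $\bar x$ and $\operatorname{dom}\varphi$ is $\mathcal C$-thick at $\bar x$.*

**Theorem 1.5 (Hölder moduli).** *Let $0<\beta<\alpha<1$, and let $\mathcal C$ be $C^1$ or $C^{1,\beta}$. Suppose that $\varphi$ is finite at $\bar x$, is lower semicontinuous near $\bar x$, and satisfies $(\mathrm P_\alpha)$ at $\bar x$. If $\operatorname{dom}\varphi$ is $\mathcal C$-thick at $\bar x$, then $\varphi$ is $\mathcal C$-amenable at $\bar x$. This fails for $\beta=\alpha$, even for Lipschitz functions on $\mathbb R$.*

That strong amenability implies $(\mathrm P_1)$ is due to Poliquin [14]. For locally Lipschitz functions, Theorem 1.4 reduces to Rockafellar's description of lower-$C^2$ functions [16]. For sets, closely related $C^{1,1}$ straightening results appear in [12]. We know of no earlier characterization for general extended-valued functions.

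Theorem 1.5 applies to all lower-$C^{1,\alpha}$ functions in the sense of Daniilidis and Malick [6], since these are locally Lipschitz and satisfy $(\mathrm P_\alpha)$. Such a function need not be the *sum* of a convex and a $C^1$ function, yet it is always a *composition* of the two through a finite-dimensional space.

Section 2 gives a normal form and proves Theorems 1.4 and 1.5. Section 3 develops the tensor construction. Theorem 1.3 is proved in Section 4, using only Sections 2.1 and 3.

**Notation – Terminology.** We follow [17]. The indicator function of $\{0\}$ is $\delta_0$, and tangent cones are contingent cones. Each smoothness class is stable under composition and admits the implicit function theorem. If $\varphi=g\circ\Phi$ as in Definition 1.2, then (1) persists at all $x\in\operatorname{dom}\varphi$ near $\bar x$, and at these points [17, 10.6 and 10.25]
$$\hat\partial\varphi(x)=\Phi'(x)^*\partial g(\Phi(x)).\tag{3}$$

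## 2. Recognizing amenable functions

### 2.1. A normal form

We first separate the equality constraints hidden in $g$ from the rest of the representation.

**Lemma 2.1 (Adding equations).** *Let $\Phi$ and $\eta$ be of class $\mathcal C$ near $0$, with $\eta(0)=0$ and $\eta'(0)$ onto. Let $g$ be proper, lower semicontinuous, convex and finite at $\Phi(0)$. Suppose that*
$$\Phi(0)+\Phi'(0)d\in\operatorname{int}\operatorname{dom}g\quad\text{for some }d\in\ker\eta'(0).$$
*Then $g\circ\Phi+\delta_0\circ\eta$ is $\mathcal C$-amenable at $0$. It is $\mathcal C$-decomposable if $\Phi(0)=0$ and $g-g(0)$ is sublinear.*

**Proof.** Use the inner map $(\Phi,\eta)$ and the outer function $(y,z)\mapsto g(y)+\delta_0(z)$. Suppose that $w\in N_{\operatorname{dom}g}(\Phi(0))$ and $\Phi'(0)^*w+\eta'(0)^*w'=0$. Pairing with $d$ gives $\langle w,\Phi'(0)d\rangle=0$. The interiority assumption forces $w=0$, and surjectivity then gives $w'=0$. □

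**Lemma 2.2 (Invariant normal form).** *Let $\varphi$ be $\mathcal C$-amenable at $0$ and invariant under a finite group $\Gamma$ of linear isometries. Let $T$ be the span of the tangent cone to $\operatorname{dom}\varphi$ at $0$, and let $\pi$ be the orthogonal projection onto $T$. Then $T$ is invariant and, near $0$,*
$$\varphi(x)=g(\Phi(\pi x))+\delta_0\big(x-\pi x-h(\pi x)\big),\tag{4}$$
*where $g$ is proper, lower semicontinuous and convex, and:*

1. *$\Phi\colon T\to\mathbb R^m$ and $h\colon T\to T^\perp$ are of class $\mathcal C$ near $0$, with $\Phi(0)=0$, $h(0)=0$ and $h'(0)=0$;*
2. *$g\circ\Phi$ is invariant and $h$ is equivariant;*
3. *$\Phi'(0)d\in\operatorname{int}\operatorname{dom}g$ for some $d\in T$ fixed by $\Gamma$.*

*If $\varphi$ is $\mathcal C$-decomposable, then $g-g(0)$ can be taken sublinear.*

**Proof.** Start from a representation $\varphi=\tilde g\circ\tilde\Phi$, translated so that $\tilde\Phi(0)=0$. Let $A$ be the span of $\operatorname{dom}\tilde g$, put $g=\tilde g|_A$, and write $\tilde\Phi=(\Phi_1,\Phi_2)\in A\times A^\perp$.

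Condition (1), applied to vectors of $A^\perp$, shows that $\Phi_2'(0)$ is onto. It also shows that no hyperplane separates the range of $\tilde\Phi'(0)$ from $\operatorname{dom}\tilde g$. That range therefore meets the interior of $\operatorname{dom}g$ in $A$.

Near $0$, the set $\Phi_2^{-1}(0)$ is the graph over $T_0=\ker\Phi_2'(0)$ of a map $h_0\colon T_0\to T_0^\perp$ of class $\mathcal C$, with $h_0(0)=0$ and $h_0'(0)=0$. Put $\Phi(t)=\Phi_1(t+h_0(t))$. Let $P\subset A$ be the open convex cone generated by $\operatorname{int}\operatorname{dom}g$. Then
$$D=\{d\in T_0:\Phi'(0)d\in P\}$$
is a nonempty open convex cone in $T_0$.

Let $C$ be the tangent cone to $\operatorname{dom}\varphi$ at $0$. If $d\in D$, then $\Phi(sd)\in\operatorname{dom}g$ for small $s>0$, so $d\in C$. If $d\in C$, then $d\in T_0$ and $\Phi'(0)d\in\operatorname{cl}P$, so $d+D\subset D$. Thus $D\subset C\subset\operatorname{cl}D$. It follows that $T_0=T$ and that $D$ is the interior of $C$ in $T$. Both are invariant because $C$ is. Averaging a vector of $D$ over $\Gamma$ and rescaling it gives assertion 3.

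For small $r>0$ and all sufficiently small $t\in T$,
$$g(\Phi(t))=\min\{\varphi(t+y):y\in T^\perp,\ \|y\|<r\}.$$
Hence $g\circ\Phi$ is invariant. Where this minimum is finite, $h_0(t)$ is the only minimizer, so $h_0(\sigma t)=\sigma h_0(t)$ for all $\sigma\in\Gamma$. The equivariant map $h=|\Gamma|^{-1}\sum_\sigma\sigma^{-1}\circ h_0\circ\sigma$ therefore agrees with $h_0$ wherever $g\circ\Phi$ is finite. This proves (4). In the decomposable case no translation is needed, and restriction to $A$ preserves sublinearity. □

### 2.2. Strong amenability

The next result converts (2) into a convex representation, given a map that is sufficiently curved.

**Proposition 2.3 (Convexification).** *Let $\varphi\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $0$, lower semicontinuous near $0$, and satisfy $(\mathrm P_\alpha)$ at $0$. Suppose that the tangent cone to $\operatorname{dom}\varphi$ at $0$ spans $\mathbb R^n$. Let $\Lambda$ be a $C^1$ map and $\ell$ a bounded map, both into $\mathbb R^m$, such that for $x,y$ near $0$*
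$$S(x,y):=\langle\ell(x),\Lambda(y)-\Lambda(x)-\Lambda'(x)(y-x)\rangle\ge\|y-x\|^{1+\alpha}.\tag{5}$$
*Then $\varphi(y)=g(y,\Lambda(y))$ near $0$, where $g$ is proper, lower semicontinuous and convex, and $(d,\Lambda(0)+\Lambda'(0)d)\in\operatorname{int}\operatorname{dom}g$ for some $d$.*

**Proof.** *Step 1: An inward direction.* Suppose that $x_k\to0$, $v_k\in\hat\partial\varphi(x_k)$, $\|v_k\|\to\infty$ and $v_k/\|v_k\|\to w$. Since $\varphi$ is bounded below near $0$, dividing (2) by $\|v_k\|$ gives $\langle w,y\rangle\le c\|y\|^{1+\alpha}$ for all $y\in\operatorname{dom}\varphi$ near $0$. Thus $w$ is nonpositive on the convex hull of the tangent cone.

This convex cone has nonempty interior, so it contains a closed ball of radius $2$, with center $d$ say. Then $\langle w,d\rangle\le-2$ for every such $w$. Consequently there is a constant $C$ with
$$\langle v,d\rangle\le C-\|v\|\quad\text{for all $x$ near $0$ and all }v\in\hat\partial\varphi(x).\tag{6}$$

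*Step 2: The convex function.* Choose $r>0$ so small that, on the closed ball of radius $r$, the function $\varphi$ is lower semicontinuous, (2), (5) and (6) hold, and
$$c\,S(x,y)\le\tfrac12\|y-x\|,\qquad c\,\|\ell(x)\|\,\|(\Lambda'(0)-\Lambda'(x))d\|\le\tfrac14.\tag{7}$$
Let $g$ be the supremum, over $\|x\|<r$ and $v\in\hat\partial\varphi(x)$, of the affine functions
$$a_{x,v}(y,z)=\varphi(x)+\langle v,y-x\rangle-c(1+\|v\|)\langle\ell(x),z-\Lambda(x)-\Lambda'(x)(y-x)\rangle.$$
By (2) and (5), $g(y,\Lambda(y))\le\varphi(y)$ on the ball.

For the reverse inequality, fix $\|y\|<r/2$. Let $x_k$ minimize $\varphi+k\|\cdot-y\|^2$ over the closed ball, with minimum value $e_k$. By lower semicontinuity, $e_k$ increases to $\varphi(y)$, and $x_k\to y$ if $\varphi(y)$ is finite. Comparison with the point $0$ gives $\limsup\|x_k-y\|\le\|y\|$. For large $k$ we therefore have $\|x_k\|<r$ and $v_k:=2k(y-x_k)\in\hat\partial\varphi(x_k)$. By (7),
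$$a_{x_k,v_k}(y,\Lambda(y))\ge e_k-\tfrac12\|y-x_k\|\longrightarrow\varphi(y).$$
So $g(y,\Lambda(y))=\varphi(y)$, whether or not this value is finite. In particular, $g$ is proper.

*Step 3: Interiority.* For all sufficiently small $(p,q)$, uniformly in $(x,v)$, relations (6) and (7) give
$$a_{x,v}\big(d+p,\ \Lambda(0)+\Lambda'(0)d+q\big)\le\varphi(0)+C-\|v\|+\tfrac12(1+\|v\|).$$
The right side is at most $\varphi(0)+C+\frac12$. Hence $g$ is bounded above near the required point. □

**Corollary 2.4 (Thick domains).** *Let $\varphi$ be finite at $0$, lower semicontinuous near $0$, and satisfy $(\mathrm P_\alpha)$ at $0$. Suppose that its domain is $\mathcal C$-thick at $0$, with manifold $M$ and tangent space $T$. If $T$ carries a map $\Lambda$ of class $\mathcal C$ satisfying (5) for some bounded $\ell$, then $\varphi$ is $\mathcal C$-amenable at $0$.*

**Proof.** Write $M$ locally as the graph of $h\colon T\to T^\perp$, and put $\varphi_0(t)=\varphi(t+h(t))$. Since $h'(0)=0$, the domains of $\varphi_0$ and $\varphi$ have the same tangent cone at $0$.

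Let $\pi$ be the projection onto $T$. Near $0$ we have $\varphi\ge\varphi_0\circ\pi$, with equality on $M$. Hence $\hat\partial\varphi_0(t)\subset\hat\partial\varphi(t+h(t))$. As $h$ is Lipschitz, $\varphi_0$ inherits $(\mathrm P_\alpha)$. Proposition 2.3 now gives
$$\varphi(x)=g\big(\pi x,\Lambda(\pi x)\big)+\delta_0\big(x-\pi x-h(\pi x)\big),$$
and Lemma 2.1 applies. □

**Proof of Theorem 1.4.** We may assume $\bar x=0$. For sufficiency, apply Corollary 2.4 with $\Lambda(t)=\|t\|^2$ and $\ell=1$.

Conversely, let $\varphi=g\circ\Phi$ be $\mathcal C$-amenable. Its domain is $\mathcal C$-thick by Lemma 2.2 with the trivial group. We claim that, for some $C$,
$$\|w\|\le C(1+\|\Phi'(x)^*w\|)\quad\text{for all $x$ near $0$ and }w\in\partial g(\Phi(x)).$$
Otherwise there are $x_k\to0$ and $w_k\in\partial g(\Phi(x_k))$ such that $\|w_k\|\to\infty$ and $w_k/\|w_k\|$ tends to a unit vector $w\in\ker\Phi'(0)^*$. Dividing the subgradient inequality for $g$ by $\|w_k\|$ shows that $w\in N_{\operatorname{dom}g}(\Phi(0))$, contrary to (1).

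By (3), any $v\in\hat\partial\varphi(x)$ equals $\Phi'(x)^*w$ for some $w\in\partial g(\Phi(x))$. If $L$ is a local Lipschitz constant of $\Phi'$, then
$$\varphi(y)-\varphi(x)\ge\langle w,\Phi(y)-\Phi(x)\rangle\ge\langle v,y-x\rangle-L\|w\|\,\|y-x\|^2.$$
Together with the claim, this is $(\mathrm P_1)$. □

Thus, on a manifold containing its domain, every strongly amenable function is locally a convex function of $(t,\|t\|^2)$, where $t$ is the tangential coordinate.

**Example 2.5 (Thickness is needed).** The indicator function of the cusp $\{(s,t):s\ge0,\ 0\le t\le s^2\}$ satisfies $(\mathrm P_1)$ and is prox-regular. The tangent cone at the origin is a ray, but no neighborhood of the origin in the cusp lies in a curve. By Lemma 2.2, the function is not even $C^1$-amenable there. □

### 2.3. Hölder moduli

For $\alpha<1$, no $C^2$ map satisfies (5) in positive dimension. We build a rougher one. The curve $a$ below follows Assouad's snowflake construction [1], in which nearby scales occupy different coordinates. We add one further coordinate to cancel the interaction between coarse and fine scales.

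**Lemma 2.6 (A curve bent at every scale).** *Let $0<\beta<\alpha<1$. There are an integer $m$, a $C^{1,\beta}$ curve $\gamma\colon\mathbb R\to\mathbb R^m$ and a bounded map $\mu\colon\mathbb R\to\mathbb R^m$ such that*
$$\langle\mu(s),\gamma(t)-\gamma(s)-\gamma'(s)(t-s)\rangle\ge|t-s|^{1+\alpha}\quad\text{whenever }|t-s|\le1.$$

**Proof.** Put $\kappa=\alpha-\beta$, and let $N$ be an integer to be chosen. Regard $\mathbb C^N$ as a real Euclidean space, and index its standard complex basis $(e_k)$ modulo $N$. All congruences below are modulo $N$. For $k\ge0$ set
$$c_k(t)=\exp(i2^kt)\,e_k,\qquad a=\sum_{l\ge0}2^{-l\kappa}c_l,\qquad a_k=\sum_{l<k,\ l\equiv k}2^{-l\kappa}c_l.$$
Define maps into $\mathbb C^N\times\mathbb R$ by
$$\gamma=\sum_{k\ge0}2^{-k(1+\beta)}\big(-c_k,\ \langle a_k,c_k\rangle\big),\qquad\mu=(a,1).$$
The $j$th derivative of the $k$th term of $\gamma$ is $O(2^{k(j-1-\beta)})$ for $j=0,1,2$. So $\gamma$ is $C^1$, and splitting the series for $\gamma'(t)-\gamma'(s)$ at $2^k|t-s|=1$ shows that $\gamma\in C^{1,\beta}$.

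Fix $s$. Since $c_l(s)\perp c_k(t)$ unless $l\equiv k$,
$$\langle\mu(s),\gamma(t)\rangle=\sum_{k\ge0}2^{-k(1+\alpha)}\big(-\cos(2^k(t-s))+E_k(t)\big),$$
where
$$E_k(t)=\sum_{l<k,\ l\equiv k}2^{(k-l)\kappa}\langle c_l(t)-c_l(s),c_k(t)\rangle-\sum_{l>k,\ l\equiv k}2^{-(l-k)\kappa}\langle c_l(s),c_k(t)\rangle.$$
Write $Ru=u(t)-u(s)-u'(s)(t-s)$, and put $\rho_k=2^k|t-s|$ and $m_k=\min\{\rho_k,\rho_k^2\}$. Then $\|Rc_k\|\le2m_k$. For $l<k$,
$$R\langle c_l-c_l(s),c_k\rangle=\langle c_l(t)-c_l(s),c_k(t)-c_k(s)\rangle+\langle Rc_l,c_k(s)\rangle,$$
which has absolute value at most $4\cdot2^{l-k}m_k$. Therefore
$$|RE_k|\le\varepsilon_Nm_k,\qquad\text{where }\ \varepsilon_N=\sum_{p\ge1}\big(4\cdot2^{-pN(1-\kappa)}+2\cdot2^{-pN\kappa}\big).$$
Note that $\varepsilon_N\to0$ as $N\to\infty$.

Let $0<|t-s|\le1$. Summing two geometric series gives $\sum_k2^{-k(1+\alpha)}m_k\le C_\alpha|t-s|^{1+\alpha}$. The cosine terms contribute $\sum_k2^{-k(1+\alpha)}(1-\cos\rho_k)$ to $\langle\mu(s),R\gamma\rangle$. These terms are nonnegative, and the one with $1\le\rho_k<2$ is at least $|t-s|^{1+\alpha}/10$. Hence
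$$\langle\mu(s),R\gamma\rangle\ge\big(\tfrac1{10}-C_\alpha\varepsilon_N\big)|t-s|^{1+\alpha}.$$
Choose $N$ with $C_\alpha\varepsilon_N\le1/20$, and multiply $\mu$ by $20$. □

**Proof of Theorem 1.5.** Assume $\bar x=0$. In orthonormal coordinates on the tangent space $T$, put $\Lambda(x)=(\gamma(x_i))_i$ and $\ell(x)=(\mu(x_i))_i$. Since $\sum_i|z_i|^{1+\alpha}\ge\|z\|^{1+\alpha}$, condition (5) holds. Corollary 2.4 proves the first assertion.

For the second, consider the Lipschitz function
$$\varphi(t)=\sum_{k\ge0}2^{-k(1+\alpha)}|\sin(2^kt)|.$$
Its one-sided derivatives are the uniformly convergent sums of those of the terms. Over an increment $u$, the first-order remainder of $|\sin|$, for any subgradient, is at least $-2\min\{|u|,u^2\}$. The geometric sums used above therefore give $(\mathrm P_\alpha)$. The derivative of $\varphi$ jumps only upwards, and by at least $2\cdot2^{-k\alpha}$ at each point of $\pi2^{-k}\mathbb Z$.

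Suppose that $\varphi=g\circ\Phi$ is $C^{1,\alpha}$-amenable at some point. By (3), $\partial g(\Phi(t))\neq\emptyset$ for all $t$ in a compact interval around that point. Let $L>0$ be a Hölder constant of $\Phi'$ there, and choose $\varepsilon>0$ with $2\varepsilon L\pi^\alpha\le1$.

Cover $\mathbb R^m$ by countably many closed balls of radius $\varepsilon$. The set of $t$ for which $\partial g(\Phi(t))$ meets a given ball is closed. By Baire's theorem, there are an open interval $I$ and a vector $w$ such that each $t\in I$ admits $w_t\in\partial g(\Phi(t))$ with $\|w_t-w\|\le\varepsilon$.

Put $\psi=\varphi-\langle w,\Phi\rangle$ and $v_t=\langle w_t-w,\Phi'(t)\rangle$. For $t,t'\in I$,
$$\psi(t')\ge\psi(t)+v_t(t'-t)-\varepsilon L|t'-t|^{1+\alpha}.$$
Hence $v_t\in[\psi_-'(t),\psi_+'(t)]$, and $v_{t'}\ge v_t-2\varepsilon L(t'-t)^\alpha$ when $t<t'$.

Let $s<s'$ be consecutive points of $\pi2^{-k}\mathbb Z$ in $I$. Letting $t\downarrow s$ and $t'\uparrow s'$ gives $\psi_-'(s')\ge\psi_+'(s)-2^{-k\alpha}$. Adding the jump at $s'$, we obtain
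$$\psi_+'(s')\ge\psi_+'(s)+2^{-k\alpha}.$$
The number of such steps in $I$ is of order $2^k$. Since $\alpha<1$, letting $k\to\infty$ contradicts the boundedness of $\psi_+'$. □

## 3. Properties of tensor lifts

We now need to evaluate a *nonsymmetric* function on eigenvalues in a way that depends smoothly on the matrix. We use the functional calculus in several variables that goes back to Korányi [10].

Let $Y_1,\dots,Y_p$ be symmetric matrices with spectral decompositions $Y_i=\sum_ay_{ia}P_{ia}$. For a function $\psi$ of $p$ real variables, put
$$\psi[Y_1,\dots,Y_p]=\sum_{a_1,\dots,a_p}\psi(y_{1a_1},\dots,y_{pa_p})\,P_{1a_1}\otimes\cdots\otimes P_{pa_p}.$$
Vector-valued maps are treated componentwise. The next lemma is of a standard kind, and we include its short proof.

**Lemma 3.1 (Smoothness of the calculus).** *If $\psi$ is of class $\mathcal C$ near $0$, then so is $\psi[\cdot]$.*

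**Proof.** A monomial gives $Y_1^{k_1}\otimes\cdots\otimes Y_p^{k_p}$. The analytic case follows by summing the Taylor series at $0$.

For a polynomial $u$ in one variable and $Y=\sum_ay_aP_a$, the Daleckii–Krein formula, which can be checked on powers, reads
$$\frac1{l!}\frac{d^l}{dt^l}u(Y+tH)\Big|_{t=0}=\sum_{a_0,\dots,a_l}u^{[l]}(y_{a_0},\dots,y_{a_l})\,P_{a_0}HP_{a_1}\cdots HP_{a_l}.$$
Here $u^{[l]}$ is the divided difference of order $l$. By Leibniz's rule, for polynomial $\psi$ the $l$th directional derivative of $\psi[\cdot]$ is a finite sum of tensor products of such matrix products. Their coefficients are constant multiples of mixed divided differences of $\psi$ of total order $l$, and these are bounded by the partial derivatives of order $l$. Thus
$$\|\psi[\cdot]\|_{C^l}\le c_l\|\psi\|_{C^l([-r,r]^p)}\tag{8}$$
on matrices with spectra in $(-r,r)$. Polynomial approximation in $C^l$ proves the lemma for $C^l$ and $C^\infty$, and extends (8) to all $C^l$ functions.

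If $\psi\in C^{k,\alpha}$, mollification gives functions $\psi_\varepsilon$ with $\|\psi-\psi_\varepsilon\|_{C^k}=O(\varepsilon^\alpha)$ and $\|\psi_\varepsilon\|_{C^{k+1}}=O(\varepsilon^{\alpha-1})$. By (8), the $k$th derivatives of $\psi[\cdot]$ at two points a distance $\varepsilon$ apart differ by $O(\varepsilon^\alpha)$. □

Partition $\{1,\dots,n\}$ into consecutive blocks of sizes $n_1,\dots,n_r$, and let $j(i)$ be the block containing $i$. Let $\Gamma$ be the group of permutations that preserve each block, and let $\mathbf B=\prod_j\mathbf S^{n_j}$ be the space of block-diagonal symmetric matrices. For $Y=(Y_1,\dots,Y_r)\in\mathbf B$, write
$$\nu(Y)=(\lambda(Y_1),\dots,\lambda(Y_r)),\qquad\psi^\sharp(Y)=\psi[Y_{j(1)},\dots,Y_{j(n)}].$$
A *frame* is a list $u=(u_1,\dots,u_n)$ whose members in block $j$ form an orthonormal basis of $\mathbb R^{n_j}$.

**Remark 3.2 (Invariant functions).** For any frame $w$, the unit tensor
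$$\Omega=|\Gamma|^{-1/2}\sum_{\sigma\in\Gamma}\operatorname{sgn}(\sigma)\,w_{\sigma(1)}\otimes\cdots\otimes w_{\sigma(n)}$$
is the same up to sign. Taking $w$ to consist of eigenvectors of $Y$, we see that every $\Gamma$-invariant $\psi$ satisfies $\psi(\nu(Y))=\langle\psi^\sharp(Y)\Omega,\Omega\rangle$. So $\psi\circ\nu$ is of class $\mathcal C$ near $0$ whenever $\psi$ is. This recovers the known transfer of smoothness [2], [19]. □

The following theorem is the core of the argument. When $\Phi$ is the identity, one can take $\theta=0$ in its proof, which then becomes the classical derivation of the convex transfer principle from Birkhoff's theorem.

**Theorem 3.3 (Lifting a composition).** *Let $\Phi\colon\mathbb R^n\to\mathbb R^m$ be of class $\mathcal C$ near $0$, with $\Phi(0)=0$. Let $g$ be proper, lower semicontinuous, convex and finite at $0$. Suppose that $g\circ\Phi$ is $\Gamma$-invariant near $0$, and that $e:=\Phi'(0)d\in\operatorname{int}\operatorname{dom}g$ for some $d$ fixed by $\Gamma$.*

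*Then there are a map $\Psi$ of class $\mathcal C$ with $\Psi(0)=0$ and a proper lower semicontinuous convex function $G$ such that*
$$g(\Phi(\nu(Y)))=G(\Psi(Y))\quad\text{for all $Y\in\mathbf B$ near }0,$$
*and $\Psi'(0)\operatorname{Diag}d\in\operatorname{int}\operatorname{dom}G$. If $g-g(0)$ is sublinear, then $G-G(0)$ can be taken sublinear.*

**Proof.** We may assume $g(0)=0$.

*Step 1: Choice of parameters.* Fix a small closed cube $Q$ centered at $0$. There is an even convex function $\theta\colon\mathbb R\to\mathbb R$ of class $\mathcal C$, with $\theta(0)=0$, such that
$$\|\Phi(x)-\Phi(z)-\Phi'(z)(x-z)\|\le\sum_i\theta(x_i-z_i)\quad\text{for }x,z\in Q.\tag{9}$$
For $\mathcal C=C^1$, take $\theta(t)=\int_0^{2\sqrt n|t|}\omega(s)\,ds$, where $\omega$ is the modulus of continuity of $\Phi'$ on $Q$. For $C^{1,\alpha}$, take a multiple of $|t|^{1+\alpha}$. In all other cases take a multiple of $t^2$.

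Choose $\rho>0$ and $b$ such that $g\le b$ on the closed ball of radius $\rho$ about $e$. Define
$$\hat g(q,\tau)=(1+\tau)\,g\Big(\frac{q+\tau e}{1+\tau}\Big)-b\tau\quad\text{for }\tau\ge-\tfrac12,$$
and $\hat g=+\infty$ otherwise. If $g$ is sublinear, this expression equals $g(q+\tau e)-b\tau$, and we use the latter for all $\tau$. In both cases $\hat g$ is lower semicontinuous and convex, is bounded above near $(e,0)$, and satisfies $\hat g(q,0)=g(q)$. Moreover,
$$\|q-p\|\le\rho\tau\quad\Longrightarrow\quad\hat g(q,\tau)\le g(p).\tag{10}$$
This is clear for $\tau=0$. For $\tau>0$, write $q+\tau e=p+\tau\big(e+(q-p)/\tau\big)$ and use the convexity of $g$.

*Step 2: The representation.* Put $\tilde\theta(s,t)=\theta(s-t)$ and
$$\Psi(Y)=\Big(\Phi^\sharp(Y),\ \big(\tilde\theta[Y_j,Y_j]\big)_{j\le r}\Big).$$
This map vanishes at $0$ and is of class $\mathcal C$ by Lemma 3.1. For a frame $u$, let $\mathbf u=u_1\otimes\cdots\otimes u_n$, and define linear maps on the target space of $\Psi$ by
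$$q_u(Z)=\big(\langle Z_l\mathbf u,\mathbf u\rangle\big)_{l\le m},\qquad\tau_u(W)=\frac2\rho\sum_{i=1}^n\langle W_{j(i)}(u_i\otimes u_i),u_i\otimes u_i\rangle.$$
The function
$$G(Z,W)=\sup_u\ \hat g\big(q_u(Z),\tau_u(W)\big)$$
is proper, lower semicontinuous and convex, with $G(0)=0$. It is sublinear if $g$ is.

*Step 3: Comparison of two couplings.* Fix $Y$ with $y:=\nu(Y)\in Q$, and let $w$ be a corresponding frame of eigenvectors. Fix any frame $u$, and let $q$ and $\tau$ be the values of $q_u$ and $\tau_u$ at $\Psi(Y)$.

For $i$ and $a$ in the same block, put $D_{ia}=\langle u_i,w_a\rangle^2$. Each block of $D$ is doubly stochastic. Choose indices $a_1,\dots,a_n$ independently, with $\mathbb P(a_i=a)=D_{ia}$, and set $\xi=(y_{a_1},\dots,y_{a_n})$. Let $\xi'$ be an independent copy of $\xi$. The definition of the calculus gives
$$q=\mathbb E\,\Phi(\xi),\qquad\rho\tau=2\sum_i\mathbb E\,\theta(\xi_i-\xi_i').$$

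By Birkhoff's theorem, each block of $D$ is a convex combination of permutation matrices. So there is a random $\sigma\in\Gamma$ with $\mathbb P(\sigma(i)=a)=D_{ia}$. Put $\zeta=(y_{\sigma(1)},\dots,y_{\sigma(n)})$ and $p=\mathbb E\,\Phi(\zeta)$. Convexity and invariance give
$$g(p)\le\mathbb E\,g(\Phi(\zeta))=g(\Phi(y)).\tag{11}$$

For each $i$, the variables $\xi_i$ and $\zeta_i$ have the same law. In particular $\xi$ and $\zeta$ have the same mean $z\in Q$. Apply (9) with $x=\xi$ and with $x=\zeta$, and take expectations. The linear terms vanish, and the two right sides have equal expectations because they are separable. Therefore
$$\|q-p\|\le2\sum_i\mathbb E\,\theta(\xi_i-z_i)\le2\sum_i\mathbb E\,\theta(\xi_i-\xi_i')=\rho\tau,$$
where the second inequality is Jensen's inequality in $\xi'$.

By (10) and (11), $\hat g(q,\tau)\le g(\Phi(y))$ for every frame $u$. For $u=w$ we have $q=\Phi(y)$ and $\tau=0$, so equality holds. Thus $G(\Psi(Y))=g(\Phi(y))$.

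*Step 4: Interiority.* Each block of $\operatorname{Diag}d$ is scalar. Hence $\Psi(t\operatorname{Diag}d)=\big((\Phi_l(td)I)_{l\le m},0\big)$, and every map $(q_u,\tau_u)$ sends $\Psi'(0)\operatorname{Diag}d$ to $(e,0)$. These linear maps are uniformly bounded, and $\hat g$ is bounded above near $(e,0)$. So $G$ is bounded above near $\Psi'(0)\operatorname{Diag}d$. □

## 4. Amenability of spectral functions

It remains to reduce to block-diagonal matrices and to lift the equations in (4).

**Theorem 4.1 (Main result).** *Let $f$ be symmetric and finite at $\bar x=\lambda(\bar X)$, and let $\mathcal C$ be a smoothness class. Then $f$ is $\mathcal C$-amenable (respectively, $\mathcal C$-decomposable) at $\bar x$ if and only if $F=f\circ\lambda$ is so at $\bar X$.*

**Proof.** By orthogonal invariance we may assume $\bar X=\operatorname{Diag}\bar x$. Lemmas 2.1 and 2.2 and Theorem 3.3 all respect decomposability, so one argument covers both assertions.

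**($\Leftarrow$).** The function $F(\bar X+\cdot)$ is invariant under conjugation by diagonal sign matrices. The fixed space of this finite group is the space $\mathbf D$ of diagonal matrices. Take the normal form (4) for this group.

By equivariance, $\pi$ maps $\mathbf D$ onto $T\cap\mathbf D$, and $h$ maps $T\cap\mathbf D$ into $T^\perp\cap\mathbf D$. The map $x\mapsto x-\pi x-h(\pi x)$, from $\mathbf D$ to $T^\perp\cap\mathbf D$, therefore has a surjective derivative at $0$. The kernel of this derivative contains the fixed vector $d$. Lemma 2.1 thus applies to the restriction of (4) to $\mathbf D$, which is $f(\bar x+\cdot)$.

**($\Rightarrow$).** Use the notation of Section 3 for the blocks of equal entries of $\bar x$. Then $\Gamma$ is the stabilizer of $\bar x$.

*Step 1: Reduction to blocks.* Let $A$ range over the skew-symmetric matrices with zero diagonal blocks, and let $Y$ range over $\mathbf B$. The derivative at $0$ of
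$$(A,Y)\mapsto\exp(A)(\bar X+Y)\exp(-A)$$
is $(A,Y)\mapsto A\bar X-\bar XA+Y$. It is bijective onto $\mathbf S^n$, since different blocks of $\bar x$ have different values. The second component of the local inverse is an analytic submersion $B$, with $B(\bar X)=0$ and
$$F(X)=f\big(\bar x+\nu(B(X))\big).$$
Composition with a submersion preserves (1). It is therefore enough to treat $Y\mapsto f(\bar x+\nu(Y))$ at $0\in\mathbf B$.

*Step 2: Lifting the equations.* Take the normal form (4) of $f(\bar x+\cdot)$ for $\Gamma$. Decompose
$$\mathbb R^n=V_0\oplus V_1\oplus\cdots\oplus V_r,$$
where $V_0$ is the fixed space of $\Gamma$, and $V_j$ consists of the vectors supported on block $j$ whose entries sum to zero. The nonzero spaces among $V_1,\dots,V_r$ are nontrivial, irreducible and pairwise nonisomorphic representations of $\Gamma$. Each therefore lies in $T$ or in $T^\perp$. With $J=\{j\ge1:V_j\subset T^\perp\}$ and $N=V_0\cap T^\perp$, we have
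$$T^\perp=N\oplus\bigoplus_{j\in J}V_j.$$

For $j\in J$, the permutations of block $j$ fix $T$ pointwise, so by equivariance they fix every value of $h$. Hence $h$ takes values in $N$ and is $\Gamma$-invariant. Let $\pi_N$ be the projection onto $N$. The equation $x-\pi x-h(\pi x)=0$ now says that $x$ is constant on each block $j\in J$ and that $\pi_Nx=h(\pi x)$.

For $x=\nu(Y)$, these conditions read $\eta(Y)=0$, where
$$\eta(Y)=\Big(\big(Y_j-\tfrac{\operatorname{tr}Y_j}{n_j}I\big)_{j\in J},\ \ \pi_N\nu(Y)-h(\pi\nu(Y))\Big).$$
Here the first components take values in the spaces of traceless matrices. The term $\pi_N\nu(Y)$ is a linear function of the traces of the blocks. The term $h(\pi\nu(Y))$ is of class $\mathcal C$ by Remark 3.2, and it is $o(\|Y\|)$. Since traces and traceless parts can be prescribed independently, $\eta'(0)$ is onto. Its kernel contains $\operatorname{Diag}d$, because $d\in V_0\cap T$.

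*Step 3: Conclusion.* Apply Theorem 3.3 to $g$ and $\Phi\circ\pi$. Near $0\in\mathbf B$ we obtain
$$f(\bar x+\nu(Y))=G(\Psi(Y))+\delta_0(\eta(Y)).$$
The hypotheses of Lemma 2.1 hold with the direction $\operatorname{Diag}d$, and the result follows. □

Applied to indicator functions, the theorem transfers amenability between symmetric and spectral sets. Its proof also gives the following statement. For $C^k$ with $k\ge2$, for $C^\infty$ and for analytic manifolds, the lifting is known from [4], [7]. The present argument includes $C^1$.

**Corollary 4.2 (Spectral manifolds).** *Let $K\subset\mathbb R^n$ be invariant under permutations, and let $\lambda(\bar X)\in K$. Then $K$ is a manifold of class $\mathcal C$ near $\lambda(\bar X)$ if and only if $\lambda^{-1}(K)$ is one near $\bar X$.*

**Proof.** For the indicator function of a manifold, the term $g\circ\Phi$ in (4) vanishes near $0$. Each half of the preceding proof then exhibits the other set locally as the zero set of a submersion of class $\mathcal C$. □

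**Remark 4.3 (What remains open).** Theorem 4.1 covers the class $C^1$ although we have no intrinsic characterization of $C^1$-amenability. In particular, we do not know whether every lower-$C^1$ function on $\mathbb R^n$ is amenable. Theorem 1.5 answers this only for Hölder moduli.
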